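# Limits of Parameter Sharing at Fixed Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of convexified convolutional neural networks implies that a two-layer network with a sufficiently smooth activation can be learned to any fixed accuracy from $O(\log P)$ examples, provided that the $P$ patches of each input form a matrix of bounded spectral norm. We determine exactly which Lipschitz activations admit such a guarantee: those that are asymptotically linear at the origin. For every other activation, the sample complexity at some fixed accuracy jumps to at least $\exp((\log P)^{1/4-o(1)})$ for infinitely many $P$. For ReLU this holds for all large $P$, already with one filter and average pooling, and with fewer examples no estimator does appreciably better than a constant prediction. The proof constructs this many orthonormal bases of $\mathbb R^P$ in which a vector can be made nearly sparse or nearly Gaussian, in any prescribed pattern. We also show that $O(P/\log P)$ examples always suffice, whereas ReLU networks without parameter sharing need $\Omega(P)$.

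## 1 Introduction

A convolutional neural network (CNN) applies one filter to many patches, and one expects this to reduce the amount of data needed to learn it. Zhang, Liang and Wainwright [1] made this precise with their convexified CNNs (CCNNs). Their oracle inequality depends on the patches through the spectral norm of a kernel matrix, and otherwise only logarithmically on the number of patches $P$. For nearly orthogonal patches, it can lower the sample complexity from order $P$ to order $\log P$.

That guarantee needs an activation whose power series converges quickly, which excludes both the sigmoid and ReLU. The restriction might be an artifact of the kernel relaxation. For a single neuron of bounded norm, any Lipschitz activation can be replaced by a polynomial at a cost depending only on the accuracy. One might therefore expect the $\log P$ bound to hold for every Lipschitz activation, with a worse dependence on the accuracy. To test this, we fix the accuracy and let $P$ grow.

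In this paper, we show that the expectation is correct for the sigmoid and false for ReLU. Our main result is that a single ReLU filter with average pooling, on inputs with orthonormal patches, cannot be learned to accuracy $1/6$ from fewer than
$$\exp\big(c\,\Gamma(P)\big)\ \text{ examples},\qquad\text{where }\ \Gamma(P):=\Big(\frac{\log P}{\log\log P}\Big)^{1/4}.$$
This exceeds every power of $\log P$. The bound applies to all estimators, so no other kernel or regularizer can avoid it.

The construction stores the labels in the filter by means of a locally decodable code. Reading the code directly gives a vanishing margin. Our key observation is that each label still changes the *entropy* of the squared pre-activations, by an amount that can be computed exactly. Tensor powers and hashing turn this small difference into a constant margin, and both can be implemented by isometries.

We complement the lower bound with two upper bounds. The first extends the $O(\log P)$ guarantee to every activation for which it can hold. The second shows that $O(P/\log P)$ examples suffice for all Lipschitz activations. We do not determine the exact growth for ReLU. Section 3.4 explains why an upper bound of $P^{o(1)}$ would require new lower bounds for codes.

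Section 2 sets up the problem. Section 3 describes the construction and states the lower bound, and Section 4 treats general activations. Section 5 discusses earlier work and Section 6 concludes. Full proofs are in the appendices.

**Notation.** We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|_2$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. Logarithms are natural, and $0\log0=0$. Throughout, $\xi$ is a standard Gaussian variable and $\zeta_1,\zeta_2,\dots$ are independent uniform signs. For $y\in\mathbb R^m$ and $b\in\{0,1\}$, let
$$W_b(y):=\sup_{\phi\ 1\text{-Lipschitz}}\Big|\frac1m\sum_{j=1}^m\phi(y_j)-\mathbb E\,\phi(b\xi)\Big|.$$
Thus $W_1(y)$ is small when the entries of $y$ look Gaussian, and $W_0(y)$ is their mean absolute value.

## 2 Background and problem set-up

### 2.1 Convolutional networks

We use the model of [1]. An input $x$ has patches $z_1(x),\dots,z_P(x)\in\mathbb R^{d_1}$, which form the rows of a matrix $Z(x)$. We identify an input with this matrix and assume that
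$$\|Z\|_2\le1.\tag{1}$$
With non-overlapping patches, every such matrix is an input.

The activation $\sigma$ is 1-Lipschitz with $\sigma(0)=0$, and acts on vectors entrywise. The model class is
$$\mathcal F_{\rm cnn}:=\big\{Z\mapsto\alpha^\top\sigma(Zw)\ :\ \|\alpha\|_2\le1,\ \|w\|_2\le1\big\}.$$
Its members take values in $[-1,1]$. A filter radius $B_1$ can be absorbed by replacing $\sigma(t)$ with $\sigma(B_1t)/B_1$. Allowing $r$ filters and output radius $B_2$ multiplies the Rademacher complexity by $rB_2$. We therefore set these parameters to one.

### 2.2 Sample complexity

We use the absolute loss, with labels in $[-1,1]$. Let $n_\sigma(P,\epsilon)$ be the least $n$ such that, for every $d_1$, some estimator $\widehat f$ based on $n$ i.i.d. examples satisfies
$$\mathbb E|\widehat f(Z)-Y|\le\inf_{f\in\mathcal F_{\rm cnn}}\mathbb E|f(Z)-Y|+\epsilon$$
for all distributions obeying (1). The estimator may be randomized and need not return a CNN.

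By symmetrization and contraction [17], empirical risk minimization with any 1-Lipschitz loss has expected excess risk at most $2\mathcal R_n$, where
$$\mathcal R_n:=\sup_{Z_1,\dots,Z_n}\ \mathbb E\sup_{f\in\mathcal F_{\rm cnn}}\frac1n\sum_{i=1}^n\zeta_if(Z_i).$$

For the activations it covers, Theorem 1 of [1] bounds the excess risk of a CCNN by a constant depending on $\sigma$ times $\sqrt{\log(nP)\,\mathbb E\|K(X)\|_2/n}$. Here $K(X)$ is the kernel matrix of the patches of $X$.

The constant term of the inverse polynomial kernel used there forces $\|K(X)\|_2\ge P/2$, but this term is not needed when $\sigma(0)=0$. Dropping it leaves the kernel $\sum_{j\ge1}2^{-j-1}\langle z,z'\rangle^j$. The spectral norm is submultiplicative under entrywise products, so (1) then gives $\|K(X)\|_2\le1/2$. Hence $n_\sigma(P,\epsilon)=O(\log P)$ for fixed $\epsilon$. This is the guarantee whose reach we study.

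## 3 Storing labels in a shared filter

We begin with the linear activation, for which few labels can be stored. We then describe the mechanism that a nonlinearity makes available, and amplify it.

### 3.1 Linear activations: matrix concentration

For $\sigma(t)=t$, the supremum over $f$ in $\mathcal R_n$ equals $\|\sum_i\zeta_iZ_i\|_2/n$. We may restrict to the span of the $nP$ rows. The matrix Khintchine inequality [13, Theorem 4.1.1] then gives
$$\mathbb E\Big\|\sum_{i=1}^n\zeta_iZ_i\Big\|_2\le\sqrt{2n\log(2nP)}.\tag{2}$$
Only $O(\log P)$ inputs can therefore be labeled arbitrarily with a constant margin. The CCNN analysis applies an inequality of this type in a feature space.

### 3.2 Nonlinear activations: parity and entropy

**Definition.** Let $D$ be a multiple of 4. A *$(T,N,D)$-code* consists of codewords $c^s\in\{\pm1\}^N$, indexed by $s\in\{0,1\}^T$, and of $T$ partitions of $[N]$ into blocks of size $D$. We require
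$$\prod_{x\in B}c^s_x=(-1)^{s_i}\quad\text{for every $s$, every $i$, and every block $B$ of the $i$-th partition.}$$

Let $N_1:=2^{D-1}N/D$. Define $V_i:\mathbb R^N\to\mathbb R^{N_1}$ by
$$(V_iu)_{B,\eta}:=2^{-(D-1)/2}\sum_{x\in B}\eta_xu_x,\tag{3}$$
where $B$ ranges over the blocks of the $i$-th partition and $\eta\in\{\pm1\}^B$ over the sign vectors with product $1$. The entries of a uniformly random such $\eta$ are uncorrelated, so $V_i$ is an isometry.

Put $u^s:=c^s/\sqrt N$. For $b\in\{0,1\}$, let $t_b$ have the law of
$$D^{-1/2}(\zeta_1+\dots+\zeta_D)\quad\text{conditioned on}\quad\zeta_1\cdots\zeta_D=(-1)^b.$$
The vector $(\eta_xc^s_x)_{x\in B}$ is uniform among sign vectors with product $(-1)^{s_i}$. Consequently,
$$\text{a uniformly random entry of }\sqrt{N_1}\,V_iu^s\text{ has the law of }t_{s_i}.\tag{4}$$

For $D=4$ we have $\mathbb E|t_0|=1/2$ and $\mathbb E|t_1|=1$, so ReLU with average pooling reads off $s_i$. However, the known codes with constant $D$ are very long. Those of Efremenko [9] store only $\exp((\log\log N)^{O(1)})$ bits. Much shorter codes exist when $D$ grows, but then $t_0$ and $t_1$ both converge to a Gaussian and the margin disappears.

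We therefore use a different statistic. The squared entries of $V_iu^s$ form a probability vector, whose entropy is $\log N_1-h_{s_i}$, where
$$h_b:=\mathbb E\big[t_b^2\log t_b^2\big].$$
Lemma 2 shows that $h_0-h_1\ge\frac89D^{-3/2}$. This gap is small too, but entropy adds under tensor products, and a tensor product of isometries is an isometry.

### 3.3 Construction

The construction takes a code, an integer $k$ and a sufficiently large $P$. For each $i\in[T]$, it composes three isometries.

1. **Tensor power.** Let $M$ be the power of two with $N_1^k\le M<2N_1^k$. Map $u\in\mathbb R^{N^k}$ to $y=V_i^{\otimes k}u$, padded with zeros to lie in $\mathbb R^M$. Index the coordinates by the field $\mathbb F_M$.

2. **Hashing.** Let $Q_*:=N_1^ke^{-k(h_0+h_1)/2}$, and let $Q$ be the power of two with $Q_*/2<Q\le Q_*$. Fix an $\mathbb F_2$-linear surjection $H:\mathbb F_M\to\mathbb F_2^{\log_2Q}$. For $g\in\mathbb F_M$ and $v\in\mathbb F_2^{\log_2Q}$, let $y^{g,v}\in\mathbb R^M$ agree with $y$ on the bucket $\{a:H(ga)=v\}$ and vanish elsewhere. Map $y$ to $(M^{-1/2}y^{g,v})_{g,v}$.

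3. **Spreading.** Let $L:=\lfloor P/(MQ)\rfloor$. Apply one isometry $O:\mathbb R^M\to\mathbb R^L$, chosen in Lemma 5, to each of the $MQ$ pieces. Pad the result with zeros to lie in $\mathbb R^P$.

Step 2 is an isometry because, for each $g$, the buckets partition $\mathbb F_M$. We complete the resulting $P\times N^k$ matrix to an orthogonal matrix $Z_i$ by appending columns. The filter $w^s\in\mathbb R^P$ is $(u^s)^{\otimes k}$ padded with zeros.

### 3.4 Theoretical results

Let $f_w(Z):=P^{-1/2}\sum_{p=1}^P\max\{\langle z_p,w\rangle,0\}$ be the ReLU network with one filter and average pooling. It belongs to $\mathcal F_{\rm cnn}$ when $\|w\|_2\le1$.

**Theorem 1.** *For every $\delta\in(0,1)$ there is $c>0$ such that the following holds for all sufficiently large $P$. For any estimator $\widehat f$ using $n\le\exp(c\,\Gamma(P))$ examples, there are a unit vector $w$ and a distribution of $(Z,Y)$, with $Z$ an orthogonal $P\times P$ matrix and $Y\in\{0,1/\sqrt{2\pi}\}$, such that*
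$$\mathbb E|f_w(Z)-Y|\le\delta\qquad\text{and}\qquad\mathbb E|\widehat f(Z)-Y|\ge\frac{1-\delta}{\sqrt{8\pi}}.$$
*In particular, $n_{\rm ReLU}(P,1/6)>\exp(c\,\Gamma(P))$ for a universal $c>0$ and all large $P$.*

The constant prediction $1/\sqrt{8\pi}$ has risk exactly $1/\sqrt{8\pi}$, so the examples are essentially useless. The theorem follows from a geometric statement.

**Theorem 2.** *For every $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property. If a $(T,N,D)$-code exists and $\log P\ge C_\delta D^3(D+\log N)$, then there are orthogonal matrices $Z_1,\dots,Z_T\in\mathbb R^{P\times P}$ and unit vectors $w^s$ such that*
$$W_{s_i}\big(\sqrt P\,Z_iw^s\big)\le\delta\qquad\text{for all }s\in\{0,1\}^T\text{ and }i\in[T].\tag{5}$$
*For all large $P$, such a family exists with $T\ge\exp(c_\delta\Gamma(P))$, where $c_\delta>0$.*

**Proof sketch.** Take $k$ to be a large multiple of $D^3$. The entropy gap $k(h_0-h_1)$ then dominates the fluctuations of the logarithm of a typical squared entry, which have order $\sqrt k$.

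If $s_i=0$, almost all the mass of $y$ lies on far fewer than $Q$ coordinates, so most buckets are nearly empty. If $s_i=1$, almost all of it lies on coordinates of mass far below $1/Q$, so most buckets receive about the same mass. The last step spreads the mass of each bucket into Gaussian-looking entries.

By (5), $f_{w^s}(Z_i)$ is close to $s_i/\sqrt{2\pi}$. The labels of unseen inputs are thus arbitrary, which gives Theorem 1. See Appendices B and C for the full proofs.

**Remark on matrix concentration.** Theorem 2 shows that (2) fails completely once a ReLU is inserted. Take $\delta=1/100$. Given any signs $\zeta_i$, let $s$ indicate the positions of the majority sign. Pairing with $P^{-1/2}\mathbf 1$ gives
$$\sup_{\|w\|_2=1}\Big\|\sum_{i=1}^T\zeta_i\max\{Z_iw,0\}\Big\|_2\ \ge\ \frac{T}{\sqrt{8\pi}}-\frac T{100}\ \ge\ \frac T6 .$$
This is within a constant of the triangle inequality, for every choice of signs.

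**Remark on the size of the bound.** Suppose that, for some fixed $D$, codes with $N=T^{O(1)}$ exist for infinitely many $T$. Theorem 2 would then give $n_{\rm ReLU}(P,1/6)\ge P^{\Omega(1)}$ infinitely often. An upper bound of $P^{o(1)}$, even at this one accuracy, would therefore prove superpolynomial length lower bounds for every fixed $D$. To our knowledge only polynomial ones are known (see, e.g., [7, 8]).

## 4 General activation functions

When $Zw$ is spread out, its entries have size $P^{-1/2}$. What matters is therefore the behavior of $\sigma$ under magnification at the origin. Write $\sigma_\tau(t):=\sigma(\tau t)/\tau$. We call $\sigma$ *asymptotically linear* if every locally uniform limit of $\sigma_\tau$ along a sequence $\tau\downarrow0$ is a linear function.

Every activation that is differentiable at $0$ has this property. This includes, after centering and scaling, the sigmoid, the softplus and all activations covered in [1]. ReLU and leaky ReLU do not have it.

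**Theorem 3.** *Let $\sigma$ be 1-Lipschitz with $\sigma(0)=0$.*

*(a) If $\sigma$ is asymptotically linear, then for every $\epsilon>0$ there is a constant $C$ such that $n_\sigma(P,\epsilon)\le C\log P$ for all $P\ge2$.*

*(b) Otherwise there are $\epsilon,c>0$ such that $n_\sigma(P,\epsilon)\ge\exp(c\,\Gamma(P))$ for infinitely many $P$. If $\sigma$ has unequal one-sided derivatives at $0$, this holds for all large $P$.*

In the second case, parameter sharing still saves an unbounded factor.

**Theorem 4.** *There is a universal constant $C$ such that, for every such $\sigma$, all $P\ge2$ and all $\epsilon\in(0,1)$,*
$$\mathcal R_n\le C\Big(\frac{P}{n\log P}\Big)^{1/4}\qquad\text{and}\qquad n_\sigma(P,\epsilon)\le\frac{C\,P}{\epsilon^4\log P}.$$

See Appendices D and E for the proofs.

**Remark on parameter sharing.** Suppose instead that each patch has its own ReLU filter $w_p$. For $i\in[P]$, let $Z_i$ have rows $z_p=e_{p+i}$, with indices modulo $P$. Let the $(p+i)$-th entry of $w_p$ be $s_i/\sqrt P$. Average pooling then outputs exactly $s_i$ on $Z_i$. By Lemma 6, accuracy $1/6$ requires at least $2P/3$ examples. Theorem 4 thus separates the shared and unshared ReLU models.

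**Remark on the logarithm.** Part (a) is tight for small $\epsilon$ whenever $\sigma(t)\ne0$ for some $|t|\le1$. For $i\le\log_2P$, let $Z_i$ be diagonal, with $p$-th entry equal to $t$ times the $i$-th binary digit of $p-1$. The networks with $\alpha=w=e_p$ realize every labeling by $0$ and $\sigma(t)$, and Lemma 6 applies.

## 5 Related work

Several norm-based bounds for CNNs followed [1]. Ledent et al. [3] handle Lipschitz activations and account for parameter sharing. In our setting their two-layer bound has order $\sqrt{P/n}$ up to logarithms, which Theorem 4 improves at fixed accuracy. Behboodi and Cesa [4] study equivariant networks with pooling, and prove a Rademacher lower bound of order $n^{-1/2}$ that does not grow with the number of patches.

The closest work in spirit is that of Vardi, Shamir and Srebro [2]. For fully connected networks with a spectrally bounded *weight* matrix, they show that a kink at the origin forces a dependence on the width, while suitable analytic activations do not. Their lower bound has an entire matrix in which to store the labels. Here the matrix is the input, and the labels must fit in one shared vector. Their results for CNNs bound the Euclidean norm of the whole input, which is $\sqrt P$ in our examples.

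Our construction combines ideas from other areas. The codes are a special kind of locally decodable code [7], and Lemma 1 is the classical decoding of a polynomial along lines [10]. Kerenidis and de Wolf [8] represented codewords as unit vectors of signs. Briët, Naor and Regev [5] and Briët [6] used such codes to embed $\ell_\infty^T$ and $\ell_1^T$ into tensor spaces, with a distortion that grows with the number of queries.

Amplifying an entropy gap by repetition and hashing comes from cryptography. See Håstad et al. [12] and, closest to our use, Goldreich, Sahai and Vadhan [11]. Lemma 4 is a form of the leftover hash lemma. What we add is that signed sums give an entropy gap that is only polynomially small in $D$, and that the entire amplification can be carried out by one orthogonal matrix.

The proof of Theorem 4 combines the mutual information method [14] with deconvolution kernels [15]. A logarithmic gain of the same kind appears in the estimation of the $L_1$ norm under Gaussian noise [16].

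## 6 Conclusion

At fixed accuracy, the logarithmic sample complexity of CCNNs extends to every asymptotically linear activation and to no other. For ReLU, the sample complexity lies between $\exp((\log P)^{1/4-o(1)})$ and $O(P/\log P)$. It remains open whether it is polynomial in $P$. Our examples use non-overlapping patches of dimension comparable to $P$, and we do not know whether the same lower bound holds for single-channel convolutions of stride one.

## Appendix A. Polynomial codes

**Lemma 1.** *For every power of two $q\ge4$, there is a $(2^q,q^{2q},q)$-code.*

*Proof.* Choose distinct sets $I_1,\dots,I_T\subset[2q]$ of size $q-1$, where $T=2^q$. This is possible since $\binom{2q}{q-1}\ge q2^{q-1}$. Let $v_i\in\mathbb F_q^{2q}$ be the indicator vector of $I_i$, and define
$$g_s(x):=\sum_{i=1}^Ts_i\prod_{j\in I_i}x_j\qquad\text{for }x\in\mathbb F_q^{2q}.$$
This polynomial is homogeneous of degree $q-1$, and $g_s(v_i)=s_i$. Hence $t\mapsto g_s(x+tv_i)$ has degree at most $q-1$, and its coefficient of $t^{q-1}$ is $s_i$.

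In $\mathbb F_q$, the sum $\sum_tt^j$ equals $0$ for $0\le j<q-1$ and equals $1$ for $j=q-1$. Therefore $\sum_tg_s(x+tv_i)=s_i$ for every $x$.

Fix an $\mathbb F_2$-linear map $\ell:\mathbb F_q\to\mathbb F_2$ with $\ell(1)=1$, and set $c^s_x:=(-1)^{\ell(g_s(x))}$. The lines in direction $v_i$ form the $i$-th partition. ∎

## Appendix B. Proof of Theorem 2

Let $\theta:=\delta/5$ and $k:=\lceil A D^3\rceil$, where $A\ge81/\theta^2$ is a sufficiently large constant depending only on $\theta$. For a suitable $C_\delta$, the hypothesis of the theorem gives $P\ge M^3$.

We first check that the construction is well defined. Since $\mathbb Et_b^2=1$ and $t_b^2\le D$, we have $0\le h_b\le\log D$. Since also $N_1\ge N\ge D$, it follows that $1\le Q\le M$. Therefore $L\ge M$.

The first lemma quantifies the entropy gap.

**Lemma 2.** *We have*
$$\Delta:=h_0-h_1=\frac8D\int_0^\infty\frac{\sin^D\omega}{\omega^3}\,d\omega\ \ge\ \frac89D^{-3/2},$$
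*and $\mathbb E[t_b^2\log^2t_b^2]\le4$ for $b\in\{0,1\}$.*

See Appendix B.1 for the proof. In the next two lemmas, fix $s$ and $i$, and let $y\in\mathbb R^M$ be the unit vector $(V_iu^s)^{\otimes k}$ padded with zeros.

**Lemma 3.** *We can write $y=y'+y''$, with disjoint supports and $\|y''\|_2\le\theta$, so that every nonzero entry of $y'$ satisfies*
$$Q(y'_a)^2\ge\theta^{-2}\ \text{ if }s_i=0,\qquad Q(y'_a)^2\le\theta^2\ \text{ if }s_i=1.$$

**Lemma 4.** *Let $\rho_{g,v}:=\sqrt Q\,\|y^{g,v}\|_2$. For uniformly random $(g,v)$, we have $\mathbb E\rho_{g,v}^2=1$ and $\mathbb E|\rho_{g,v}-s_i|\le3\theta$.*

See Appendices B.2 and B.3 for the proofs. Let $\mathcal U$ be the set of unit vectors $\widehat y^{g,v}:=y^{g,v}/\|y^{g,v}\|_2$, taken over all $s,i,g,v$. When $y^{g,v}=0$, we let $\widehat y^{g,v}$ be a fixed unit vector.

**Lemma 5.** *If $A$ is large enough, there is an isometry $O:\mathbb R^M\to\mathbb R^L$ such that $W_1(\sqrt L\,Ou)\le\theta$ for all $u\in\mathcal U$.*

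See Appendix B.4 for the proof.

We now combine these lemmas. Let $\kappa:=MQL/P$. Since $P-MQL<MQ\le P/M$, we have $1-1/M\le\kappa\le1$. Put $x^{g,v}:=\sqrt L\,O\widehat y^{g,v}$. The entries of this vector have mean square $1$, and hence mean absolute value at most $1$.

The vector $\sqrt P\,Z_iw^s$ consists of the pieces $\kappa^{-1/2}\rho_{g,v}x^{g,v}$, followed by zeros. Let $\phi$ be 1-Lipschitz, and assume without loss of generality that $\phi(0)=0$. With $(g,v,j)$ uniformly random,
$$\frac1P\sum_{p=1}^P\phi\big(\sqrt P\,(Z_iw^s)_p\big)=\mathbb E\big[\kappa\,\phi(\kappa^{-1/2}\rho_{g,v}\,x^{g,v}_j)\big].$$
We modify the right-hand side in three steps.

- Replacing $\kappa$ by $1$ changes it by at most $2/M\le\theta$, because $|\kappa\phi(\kappa^{-1/2}t)-\phi(t)|\le2(1-\kappa)|t|$.
- Replacing $\rho_{g,v}$ by $s_i$ changes it by at most $3\theta$, by Lemma 4.
- Replacing $x^{g,v}_j$ by $\xi$ changes it by at most $\theta$, by Lemma 5.

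The result is $\mathbb E\phi(s_i\xi)$, and the total change is at most $5\theta=\delta$. This proves (5).

For the last assertion of the theorem, use Lemma 1. The hypothesis then holds whenever $\log P\ge3C_\delta q^4\log q$. For large $P$, the largest power of two $q$ satisfying this is at least a constant multiple of $\Gamma(P)$, and $T=2^q$. ∎

### B.1 Proof of Lemma 2

For real $S$, define the absolutely convergent integral
$$J(S):=\int_0^\infty\Big(\cos(\omega S)-1+\tfrac12\omega^2S^2\,\mathbf 1\{\omega\le1\}\Big)\frac{d\omega}{\omega^3}.$$
Rescaling $\omega$ by $|S|$ gives
$$J(S)=J(1)\,S^2+\tfrac14S^2\log S^2,$$
and this also holds at $S=0$.

Now let $S:=\zeta_1+\dots+\zeta_D$ and $\chi:=\zeta_1\cdots\zeta_D$. Since $D>2$, we have $\mathbb E\chi=\mathbb E[\chi S^2]=0$. Since $4\mid D$, we have $\mathbb E[\chi e^{\mathrm i\omega S}]=(\mathrm i\sin\omega)^D=\sin^D\omega$. Computing $\mathbb E[\chi J(S)]$ from both expressions for $J$ yields
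$$\tfrac14\,\mathbb E[\chi S^2\log S^2]=\int_0^\infty\frac{\sin^D\omega}{\omega^3}\,d\omega .$$
Each value of $\chi$ has probability $1/2$, so
$$h_0-h_1=2\,\mathbb E\Big[\chi\,\frac{S^2}D\log\frac{S^2}D\Big]=\frac2D\,\mathbb E[\chi S^2\log S^2].$$
This proves the identity.

The integrand is nonnegative. On the interval $|\omega-\pi/2|\le D^{-1/2}$, we have $\sin^D\omega\ge(1-\frac1{2D})^D\ge\frac12$ and $\omega^3\le9$. The integral is therefore at least $D^{-1/2}/9$.

Finally, $x\log^2x\le4e^{-2}(1+x^2)$ for all $x\ge0$, and $\mathbb Et_b^4\le2\,\mathbb ES^4/D^2\le6$. Hence $\mathbb E[t_b^2\log^2t_b^2]\le28e^{-2}<4$. ∎

### B.2 Proof of Lemma 3

Draw a coordinate $a$ with probability $y_a^2$. By (4) and the product structure of $y$, the variable $\log(N_1^ky_a^2)$ is a sum of $k$ independent terms. Each term has mean $h_{s_i}$ and, by Lemma 2, variance at most $4$. Thus $\log(Q_*y_a^2)$ has variance at most $4k$. Its mean is $k\Delta/2$ if $s_i=0$, and $-k\Delta/2$ if $s_i=1$.

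Let $y''$ be the restriction of $y$ to the coordinates at which this variable is more than $k\Delta/4$ from its mean. By Chebyshev's inequality and Lemma 2,
$$\|y''\|_2^2\le\frac{64}{k\Delta^2}\le\frac{81D^3}k\le\theta^2 .$$
On the rest of the support, $Qy_a^2\ge\frac12e^{k\Delta/4}$ if $s_i=0$, and $Qy_a^2\le e^{-k\Delta/4}$ if $s_i=1$. Since $k\Delta/4\ge18/\theta^2$, we have $e^{k\Delta/4}\ge2/\theta^2$, and the claim follows. ∎

### B.3 Proof of Lemma 4

For each $g$ the $Q$ buckets partition the coordinates, so $\mathbb E\rho^2=\|y\|_2^2=1$. Define $\rho'$ and $\rho''$ from $y'$ and $y''$ in the same way as $\rho$. Then $|\rho-\rho'|\le\rho''$ and $\mathbb E\rho''\le\|y''\|_2\le\theta$. It remains to show that $\mathbb E|\rho'-s_i|\le2\theta$.

If $s_i=0$, then $y'$ has at most $\theta^2Q$ nonzero entries, so $\mathbb P(\rho'\ne0)\le\theta^2$. The Cauchy–Schwarz inequality gives $\mathbb E\rho'\le\theta$.

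If $s_i=1$, let $m:=\mathbb E(\rho')^2=\|y'\|_2^2\in[1-\theta^2,1]$. For $a\ne a'$, the element $g(a-a')$ is uniform in $\mathbb F_M$, so $H(ga)=H(ga')$ with probability $1/Q$. Therefore
$$\mathbb E(\rho')^4=Q\sum_{a,a'}(y'_a)^2(y'_{a'})^2\,\mathbb P\big(H(ga)=H(ga')\big)\le m^2+Q\sum_a(y'_a)^4\le m^2+\theta^2 .$$
So $(\rho')^2$ has variance at most $\theta^2$, and
$$\mathbb E|\rho'-1|\le\mathbb E|(\rho')^2-1|\le\theta+\theta^2\le2\theta.$$
∎

### B.4 Proof of Lemma 5

Let $O$ consist of the first $M$ columns of a uniformly random orthogonal $L\times L$ matrix. For a fixed unit vector $u$, the vector $Ou$ is uniform on the sphere.

The function $F(x):=W_1(\sqrt L\,x)$ is 1-Lipschitz in the Euclidean norm. Represent $Ou$ as $G/\|G\|_2$ for a standard Gaussian vector $G\in\mathbb R^L$. Then
$$F(Ou)\le W_1(G)+\big|1-\|G\|_2/\sqrt L\big|.$$
The first term is the Wasserstein distance between a Gaussian sample and its law. Both terms tend to zero in expectation as $L\to\infty$. By concentration on the sphere [18, Theorem 5.1.4], once $L$ is large in terms of $\theta$,
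$$\mathbb P\big(F(Ou)>\theta\big)\le2e^{-c\theta^2L}$$
for a universal $c>0$.

The map $s\mapsto c^s$ is injective, so $T\le N\le\sqrt M$. Hence $|\mathcal U|\le2^TTMQ\le4^{\sqrt M}M^2$. Since $L\ge M\ge2^A$, the union bound over $\mathcal U$ is less than one when $A$ is large enough in terms of $\theta$. ∎

## Appendix C. Proof of Theorem 1

We use a standard argument about unseen inputs.

**Lemma 6.** *Let $Z_1,\dots,Z_T$ be inputs and let $y_0,y_1\in[-1,1]$. For $s\in\{0,1\}^T$, let $\mathbb P_s$ be the law of $(Z_i,y_{s_i})$ for uniform $i\in[T]$. For any estimator using $n$ examples, there is an $s$ for which the expected risk under $\mathbb P_s$ is at least $(1-n/T)\,|y_1-y_0|/2$.*

*Proof.* Draw $s$ uniformly. With probability at least $1-n/T$, the test index $i$ does not occur in the sample. On this event, $s_i$ is uniform and independent of the prediction, so the expected loss is at least $|y_1-y_0|/2$. Some $s$ is at least as bad as the average. ∎

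Take the family of Theorem 2, with $T\ge\exp(c_\delta\Gamma(P))$. Applying (5) to $\phi(t)=\max\{t,0\}$ gives
$$\big|f_{w^s}(Z_i)-s_i/\sqrt{2\pi}\big|\le\delta\qquad\text{for all $s$ and $i$}.$$
With $c:=c_\delta/2$ and $P$ large, we have $n\le\delta T$. Lemma 6 with $y_0=0$ and $y_1=1/\sqrt{2\pi}$ proves the first claim. For $\delta=1/100$, the excess risk is at least $0.99/\sqrt{8\pi}-0.01>1/6$. ∎

## Appendix D. Proof of Theorem 3

### D.1 Proof of part (a)

Fix $\eta\in(0,1)$. The functions $\sigma_\tau$ are 1-Lipschitz and vanish at $0$, so by the Arzelà–Ascoli theorem every sequence of them has a locally uniformly convergent subsequence. Asymptotic linearity therefore gives a $\tau_0>0$ with the following property. For each $\tau\in(0,\tau_0]$, there is a slope $\lambda_\tau\in[-1,1]$ such that
$$|\sigma_\tau(u)-\lambda_\tau u|\le\eta\qquad\text{for }|u|\le2/\eta.$$
For $|u|>2/\eta$, the same difference is at most $2|u|\le\eta u^2$. Substituting $t=\tau u$, we obtain
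$$\tau\,|\sigma(t)-\lambda_\tau t|\le\eta(\tau^2+t^2)\qquad\text{for all }t\in\mathbb R\text{ and }0<\tau\le\tau_0.\tag{6}$$

Split the sum $\alpha^\top\sigma(Zw)$ according to the size of $\alpha_p$. To the terms with $0<|\alpha_p|\le\tau_0$, apply (6) with $\tau=|\alpha_p|$. Since $\|\alpha\|_2\le1$ and $\|Zw\|_2\le1$, their sum is within $2\eta$ of $\beta^\top Zw$, where $\beta_p:=\lambda_{|\alpha_p|}\alpha_p$ on these coordinates and $\beta_p:=0$ elsewhere. The vector $\beta$ does not depend on $Z$, and $\|\beta\|_2\le1$. Hence (2) controls this part.

The remaining coefficients satisfy $\sum|\alpha_p|\le1/\tau_0$. Their contribution to $n\mathcal R_n$ is at most $\tau_0^{-1}\,\mathbb E\max_{p,\pm}X_{p,\pm}$, where
$$X_{p,\pm}:=\sup_{\|w\|_2\le1}\ \pm\sum_{i=1}^n\zeta_i\,\sigma\big((Z_iw)_p\big).$$
By contraction, $\mathbb EX_{p,\pm}\le\sqrt n$. Changing one sign changes $X_{p,\pm}$ by at most $2$, so this variable is sub-Gaussian with variance parameter $n$ [17]. The expected maximum is thus at most $\sqrt n+\sqrt{2n\log(2P)}$. Altogether,
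$$\mathcal R_n\le2\eta+\sqrt{\frac{2\log(2nP)}n}+\frac{1+\sqrt{2\log(2P)}}{\tau_0\sqrt n}.$$
We may assume $\epsilon<1$. Taking $\eta=\epsilon/8$, and $n$ a large enough multiple of $\log P$, gives $2\mathcal R_n\le\epsilon$. ∎

### D.2 Proof of part (b)

Suppose that $\sigma_\tau\to\phi$ locally uniformly along a sequence $\tau\downarrow0$, where $\phi$ is not linear. Then there are $a>0$ and $\mu\in\mathbb R$ with $\mathbb E\phi(\mu+a\xi)\ne\phi(\mu)$. Indeed, otherwise $\phi$ would be a stationary solution of the heat equation. This would give $\phi''=0$, and since $\phi(0)=0$, the function $\phi$ would be linear.

Set
$$R:=\sqrt{2(a^2+\mu^2)},\qquad\gamma:=\frac{|\mathbb E\phi(\mu+a\xi)-\phi(\mu)|}R\in(0,1),\qquad\delta:=\frac\gamma{16}.$$
For small $\tau$ in the sequence, let $P:=\lfloor(R\tau)^{-2}\rfloor$, and take $Z_i$, $w^s$ and $T\ge\exp(c_\delta\Gamma(P))$ from Theorem 2. Define
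$$\widetilde Z_i:=\tfrac1{\sqrt2}\,[\,Z_i\ \ I_P\,],\qquad\widetilde w^s:=\sqrt2\,\tau\,\big(a\sqrt P\,w^s,\ \mu\mathbf 1\big),\qquad\alpha:=P^{-1/2}\mathbf 1 .$$
The matrix $\widetilde Z_i$ has orthonormal rows, and $\|\widetilde w^s\|_2=R\tau\sqrt P\le1$. The output of this network is
$$\alpha^\top\sigma(\widetilde Z_i\widetilde w^s)=\tau\sqrt P\cdot\frac1P\sum_{p=1}^P\sigma_\tau\big(\mu+a\sqrt P\,(Z_iw^s)_p\big).$$
By (5), it is within $\tau\sqrt P\,a\delta\le\delta$ of $y_{s_i}$, where
$$y_b:=\tau\sqrt P\ \mathbb E\,\sigma_\tau(\mu+ab\xi)\in[-1,1].$$

Along the sequence, $\tau\sqrt P\to1/R$, so dominated convergence gives $|y_1-y_0|\to\gamma$. Eventually $|y_1-y_0|\ge\gamma/2$. By Lemma 6, any estimator using $n\le T/2$ examples then has excess risk at least $\gamma/8-\delta=\gamma/16$ on some distribution. This proves the claim with $\epsilon=\gamma/20$.

If $\sigma$ has unequal one-sided derivatives at $0$, then $\sigma_\tau$ converges to the same nonlinear $\phi$ along every sequence. We may then take $\tau=1/(R\sqrt P)$ for every large $P$. ∎

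## Appendix E. Proof of Theorem 4

We show that the outputs of a network can be recovered from a very noisy copy of its parameters, and that such a copy carries little information. Throughout, $C$ denotes a universal constant that may change from line to line.

Fix inputs $Z_1,\dots,Z_n$. For each sign vector $\zeta$, let $f_\zeta$, with parameters $(\alpha,w)$, maximize $\sum_i\zeta_if(Z_i)$ over $\mathcal F_{\rm cnn}$. Let $h\in(0,1]$, $\Lambda:=\frac12\sqrt{\log P}$ and $\tau:=h\Lambda$.

**A noisy copy.** With independent standard Gaussian vectors $G,G',G''$, define
$$\mathcal Y:=\big(\sqrt P\,\alpha+\tau G,\ \ \sqrt P\,w+\tau G',\ \ G''\big).$$
Comparing with the law of $\mathcal Y$ when $\alpha$ and $w$ are zero bounds the mutual information:
$$I(\zeta;\mathcal Y)\le\frac{P\,\mathbb E(\|\alpha\|_2^2+\|w\|_2^2)}{2\tau^2}\le\frac P{\tau^2}.\tag{7}$$

Fix $i$, and write $a:=\sqrt P\,\alpha$ and $t:=\sqrt P\,Z_iw$. From $\mathcal Y$ we can compute
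$$U:=a+\tau G,\qquad V:=Z_i(\sqrt P\,w+\tau G')+\tau(I-Z_iZ_i^\top)^{1/2}G''.$$
Given $\zeta$, the $2P$ entries of $U$ and $V$ are independent, with $U_p\sim N(a_p,\tau^2)$ and $V_p\sim N(t_p,\tau^2)$. The quantity to be estimated is
$$f_\zeta(Z_i)=\frac1P\sum_{p=1}^Pa_p\,\phi(t_p),\qquad\text{where }\phi:=\sigma_{1/\sqrt P}.$$

**Deconvolution.** Fix a real even Schwartz function $\nu$ with $\int\nu=1$ whose Fourier transform $\widehat\nu$ is supported in $[-1,1]$. Let $\nu_\Lambda$ have Fourier transform $\widehat\nu(\omega)e^{\Lambda^2\omega^2/2}$. The convolution of $\nu_\Lambda$ with $N(0,\Lambda^2)$ is then $\nu$.

This transform and its fourth derivative are supported in $[-1,1]$ and bounded by $Ce^{\Lambda^2}$. Hence $|\nu_\Lambda(u)|\le Ce^{\Lambda^2}/(1+u^4)$, and
$$B:=\int(1+|u|)\,|\nu_\Lambda(u)|\,du\le CP^{1/4}.$$
Define $\psi(x):=\int\phi(x+hu)\,\nu_\Lambda(u)\,du$. This function is $B$-Lipschitz, with $|\psi(0)|\le Bh$. For every $x$,
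$$\big|\mathbb E\psi(x+\tau\xi)-\phi(x)\big|=\Big|\int\big(\phi(x+hu)-\phi(x)\big)\,\nu(u)\,du\Big|\le Ch.$$

Consider the estimate $F_i:=\frac1P\sum_pU_p\,\psi(V_p)$, and condition on $\zeta$. Since $\sum_p|a_p|\le P$, its bias is at most $Ch$. Moreover,
$$\operatorname{Var}\big(U_p\psi(V_p)\big)=a_p^2\operatorname{Var}\psi(V_p)+\tau^2\,\mathbb E\psi(V_p)^2\le B^2\tau^2\big(a_p^2+2t_p^2+2\tau^2+2h^2\big).$$
Using $\|a\|_2^2\le P$ and $\|t\|_2^2\le P$, we get
$$\operatorname{Var}F_i\le\frac{B^2\tau^2(5+2\tau^2)}P\le\frac{Ch^2\log^2P}{\sqrt P}\le Ch^2.$$
Let $\overline F_i$ be $F_i$ clipped to $[-1,1]$. It is a function of $\mathcal Y$, and $\mathbb E|\overline F_i-f_\zeta(Z_i)|\le Ch$.

**Conclusion.** For each fixed value of $\mathcal Y$ and independent uniform signs, the sum $\sum_i\zeta_i\overline F_i$ is centered and sub-Gaussian with variance parameter $n$. The Donsker–Varadhan inequality [14, Lemma 1] therefore gives, under the joint law,
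$$\mathbb E\sum_{i=1}^n\zeta_i\overline F_i\le\sqrt{2n\,I(\zeta;\mathcal Y)}.$$
Together with (7), this yields
$$\mathcal R_n\le Ch+\frac1h\sqrt{\frac{8P}{n\log P}}.$$
Take $h=(P/(n\log P))^{1/4}$ if this is at most $1$, and otherwise use $\mathcal R_n\le1$. This proves the first bound. The second follows because empirical risk minimization has excess risk at most $2\mathcal R_n$. ∎
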